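# A Square-Root Law for Private and Robust Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard way to make an arbitrary test $\varepsilon$-differentially private, or robust to $r$ corrupted samples, multiplies its sample size by $\bar r=\max\{1,r,1/\varepsilon\}$. We show that the right factor is $\sqrt{\bar r}$. Suppose that $n$ samples solve a testing problem even when the data distribution is reweighted by a factor at most $2$ and moved by at most $\eta$ in total variation. Then $O(n\sqrt{\bar r}\log^{3/2}(2\bar r)+\bar r/\eta)$ samples solve it privately and robustly. The hypotheses and the sample space are arbitrary. Some such tolerance is necessary, and the bound is optimal up to the logarithm. As an application, we obtain private and robust MMD, HSIC and KSD tests for finite collections of possibly unbounded kernels.

---

Schrab (2025) gathers the power guarantees of kernel two-sample, independence and goodness-of-fit tests, with and without privacy and robustness constraints. The constrained guarantees are proved one statistic at a time, and several cases are left open, including private kernel aggregation and private or robust KSD tests. Behind these cases lies a general question: how many more samples does it take to make *any* test private or robust? This paper answers it up to a logarithmic factor.

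In Section 1, we define the constraints and discuss earlier work. In Section 2, we construct the test, state its guarantees and show that they are optimal. In Section 3, we apply them to the three kernel frameworks. Section 4 lists open problems, and Appendix A contains the proofs.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. We write $Qf=\int f\,\mathrm dQ$, and $|Q|$ for the total mass of a measure $Q$.

## 1 Testing constraints: privacy, robustness & tolerance

**Hypothesis testing.** A problem is a pair of non-empty sets $\mathcal P_0,\mathcal P_1$ of distributions on a measurable space $\mathcal X$. A test is a measurable function $\phi:\mathcal X^N\to[0,1]$ giving the probability of rejection. It *solves* the problem if, on i.i.d. data, its type I and type II errors are at most $1/3$ uniformly over $\mathcal P_0$ and $\mathcal P_1$.

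**Differential privacy.** A test is $(\varepsilon,\delta)$-differentially private if $\phi(x)\le e^\varepsilon\phi(x')+\delta$, and likewise for $1-\phi$, whenever $x,x'$ differ in one entry. We set $\xi=\varepsilon+\log(1/(1-\delta))$, with $\xi=\infty$ meaning no privacy constraint.

**Robustness to data corruption.** A test is $r$-robust if its error bounds still hold after an adversary, who sees the data and may randomise, replaces up to $r$ entries. Let $N^*$ be the smallest sample size at which a test that is both private and robust solves the problem, and let
$$\bar r=\max\{1,\,r,\,1/\xi\}.$$

**Tolerance.** For $0<\eta\le1/4$, define the set of distributions
$$\mathcal N_\eta(P)=\{Q:\ Q\le 2P,\ \mathrm{TV}(Q,P)\le\eta\}.$$
Let $n(\eta)\in\mathbb N\cup\{\infty\}$ be the unconstrained sample complexity of the problem in which each $\mathcal P_i$ is replaced by $\bigcup_{P\in\mathcal P_i}\mathcal N_\eta(P)$. The data in this problem are still i.i.d. and contain no gross outliers, since density bounds and moment bounds at most double.

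**Earlier work.** Sharp private or robust rates are known for particular problems. These include:

- simple hypotheses (Canonne et al., 2019);
- discrete identity testing (Acharya et al., 2018, 2021);
- Gaussian means (Canonne et al., 2023);
- bounded kernel metrics (Kim and Schrab, 2023; Schrab and Kim, 2024);
- smooth two-sample testing (Kim, 2026).

For arbitrary problems, the best bound we know of that covers all $\bar r$ is that of subsample-and-aggregate (Nissim et al., 2007; Cai et al., 2017; Kazan et al., 2023). It runs a test on about $\bar r$ disjoint blocks, and so uses $n\bar r$ samples.

For a fixed fraction of corrupted samples, Blanc and Valiant (2025) transfer any algorithm from an adversary who modifies the distribution to one who modifies the sample. They use $O(n^4\log^2|\mathcal X|)$ samples, and need no dependence on $|\mathcal X|$ for deletions. Their theorem covers general tasks and adversaries and keeps the corruption level unchanged. Ours concerns testing and loses a constant factor in that level, but attains the optimal sample size up to logarithms.

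## 2 The square-root law

### 2.1 Test construction

**Base test.** By a majority vote over a constant number of blocks, there is a test $\phi$ on $n\lesssim n(\eta)$ samples whose errors in the enlarged problem are at most $1/100$. For data $X=(X_1,\dots,X_N)$ and $S\subseteq\{1,\dots,N\}$, let $U_\phi(X_S)$ be the average of $\phi$ over all ordered $n$-tuples of distinct indices in $S$.

**Statistic.** Let $R=\lceil6\bar r\rceil$. Call $S$ *rejecting* if $|S|=N-R$ and $U_\phi(X_S)\ge1/2$. Let $T(X)$ be the smallest size of a set of indices that meets every rejecting $S$. With $\zeta$ an independent standard Laplace variable, we reject the null if
$$T(X)+\zeta/\xi>(R+1)/2.\tag{1}$$

Statistics that count deletions in this way are known in black-box private estimation (Fang et al., 2022; Linder et al., 2025; Steinke and Steinke, 2025). Our contribution is the statistical guarantee.

### 2.2 Level and uniform power

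**Stability under deletions.** Our main technical result compares an adversary who deletes points after seeing the sample with one who reweights the distribution beforehand.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $P$ be a distribution, and let $\phi:\mathcal X^n\to[0,1]$ satisfy $Q^n\phi\le\alpha$ for all $Q\in\mathcal N_\eta(P)$. If $r\ge1$ is an integer and $N\ge C\big(n\sqrt r\log^{3/2}(2r)+r/\eta\big)$, then for $X\sim P^N$,*
$$\mathbb E\max_{|S|=N-r}U_\phi(X_S)\le\alpha+\frac1{100}.$$

At $N\approx n\sqrt r$, a random $n$-tuple contains about $\sqrt r$ deleted indices. The adversary can therefore remove almost every term of the U-statistic, and the theorem says that the remaining terms still have a small average.

**Theorem 2 (square-root law).** *The test (1) is $(\varepsilon,\delta)$-differentially private. There is an absolute constant $C$ such that, for every problem and every $\eta$, it is $r$-robust and solves the problem whenever*
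$$N\ \ge\ C\Big(n(\eta)\sqrt{\bar r}\,\log^{3/2}(2\bar r)+\frac{\bar r}{\eta}\Big).\tag{2}$$

**Comparison with subsample-and-aggregate.** Any test on $n$ samples tolerates $\eta\asymp1/n$ after a majority vote, so (2) always recovers the bound $O(n\bar r)$. It improves on that bound by a factor $\min\{\sqrt{\bar r},\,n\eta\}$, up to the logarithm.

### 2.3 Optimality

**Theorem 3.**

*(a) For every problem, the quantity $N_0=\inf_\eta\max\{n(\eta),\,\bar r/\eta\}$ satisfies*
$$N_0\ \lesssim\ N^*\ \lesssim\ N_0\sqrt{\bar r}\,\log^{3/2}(2\bar r).$$

*(b) For every $\eta\le1/32$ and every integer $k\ge1$, there is a goodness-of-fit problem with $n(\eta)\lesssim\sqrt k/\eta$ such that, for all $r,\varepsilon,\delta$,*
$$N^*\ \gtrsim\ \frac{\sqrt k}{\eta}\sqrt{\bar r}+\frac{\bar r}{\eta}.$$

Part (a) shows that tolerance is necessary. Part (b) shows that both terms of (2) are needed. Taking $k\ge\bar r$ attains the upper end of (a) up to the logarithm, and testing two point masses against each other attains the lower end.

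**A fixed fraction of corrupted samples.** Letting $r$ grow with $N$ gives a quadratic bound that does not depend on the sample space.

**Corollary 4.** *There are absolute constants $c,C>0$ with the following property. If $n=n(\eta)$ and $N\ge C\big(n+\eta n^2\log^3(2+n\eta)\big)$, then some test solves the problem under $\lfloor c\eta N\rfloor$ corruptions. For $\eta\le1/32$ and $n\eta\ge C$, the order $\eta n^2$ cannot be improved in general.*

## 3 Two-sample, independence and goodness-of-fit testing

**Framework.** Each of the three kernel discrepancies has the form $\mathrm{Kdisc}=\|\mathbb E_P\Phi\|$ for a feature map $\Phi$ into a separable Hilbert space.

- For MMD, one sample is a pair $(x,y)$ with one point from each distribution, and $\Phi=k(x,\cdot)-k(y,\cdot)$.
- For HSIC, one sample consists of two observations $(x,y),(x',y')$, and $\Phi=\frac12\big(k(x,\cdot)-k(x',\cdot)\big)\otimes\big(\ell(y,\cdot)-\ell(y',\cdot)\big)$.
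- For KSD, $\Phi$ is the feature map of the Stein kernel.

Changing one observation changes one sample in this sense, so the constraints carry over.

**Uniform power in the kernel metric.** Let $\mathcal K$ be a finite collection of kernels, and let $h\ge\sigma^2>0$ be known. Consider the distributions under which every $\Phi_k$, $k\in\mathcal K$, is square-integrable and satisfies
$$\|\mathbb E_P[\Phi_k\otimes\Phi_k]\|_{\rm op}\le\sigma^2,\qquad\|\mathbb E_P[\Phi_k\otimes\Phi_k]\|_{\rm HS}\le h.$$
Within this class we test $\max_k\mathrm{Kdisc}_k=0$ against $\max_k\mathrm{Kdisc}_k\ge\rho$. We take $\rho\le\sigma$, since the alternative is otherwise empty.

**Theorem 5.** *For an absolute constant $C$, a private and robust test solves this problem whenever*
$$\rho^2\ \ge\ C\,\frac{h\log(2|\mathcal K|)\sqrt{\bar r}\,\log^{3/2}(2\bar r)+\sigma^2\bar r}{N}.$$
*Conversely, for all such $h,\sigma,\rho$, there is a single feature map for which every private and robust test needs $\rho^2\gtrsim(h\sqrt{\bar r}+\sigma^2\bar r)/N$.*

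**Comparison with dpMMD and dcMMD.** For a kernel bounded by $K$, the squared separation rate reported by Schrab (2025) is $K/N+K\bar r^2/N^2$. Consider a Gaussian kernel of bandwidth $\lambda$ on $\mathbb R^d$ that integrates to one, with densities bounded under both hypotheses. Up to constants depending on $d$ and the density bound, $K=\lambda^{-d}$, $h=\lambda^{-d/2}$ and $\sigma=1$. Ignoring the logarithm, Theorem 5 then gives the smaller rate whenever $\bar r\ll\lambda^{-d}$.

The theorem also needs neither bounded kernels nor exchangeability, and the noise in (1) does not depend on $|\mathcal K|$. Under the stated moment bounds, and leaving computation aside, it provides the constructions asked for in open problems 7 and 8 of Schrab (2025).

## 4 Open problems for future work

1. A version of (2) without the factor $\log^{3/2}(2\bar r)$.
2. A computationally efficient test. Our results concern sample size only, and direct evaluation of $T$ takes exponential time.
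3. The same bound when the base test is only required to tolerate distributions $Q\le P/(1-\eta)$.

## A Proofs

Theorem 1 is proved in Sections A.1 to A.3, and the other results in Sections A.4 to A.6.

We first show that $n$ surviving points look like an i.i.d. sample from a random distribution $Q_W$. This uses the conditioning argument known as pinning or correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012), which Blanc and Valiant (2025) applied to adversaries.

That step is not enough. The distribution $Q_W$ may have large density with respect to $P$, and it is only guaranteed to lie within total variation of order $\sqrt{r/N}$ of $P$, where we need $r/N$. We therefore move $Q_W$ into $\mathcal N_\eta(P)$ along a flow that barely decreases the mean of $\phi$.

The flow is in the spirit of the greedy replacement argument of Mathieu and Schudy (2008). Its analysis combines Maurey's empirical method with chaining of mutual information (Asadi et al., 2018).

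**Reduction to a finite space.** For any $\epsilon'>0$, there is a finite partition of $\mathcal X$ and a $[0,1]$-valued function $\phi'$, depending only on the cells of its arguments, with $P^n|\phi-\phi'|\le\epsilon'$. Replacing $\phi$ by $\phi'$ changes $Q^n\phi$ by at most $2^n\epsilon'$ for $Q\le2P$. It changes $\mathbb E\max_SU_\phi(X_S)$ by at most $\binom Nr\epsilon'$.

Every element of the neighbourhood of $P$ on the set of cells lifts to an element of $\mathcal N_\eta(P)$. Letting $\epsilon'\to0$, we may thus assume in Sections A.1 to A.3 that $\mathcal X$ is finite and $P$ has full support.

### A.1 The distribution of the surviving points

Let $\kappa=r/N$. Let $S(X)$ attain the maximum in Theorem 1, and let $Z_1,\dots,Z_{N-r}$ be the entries of $X_{S(X)}$ in uniformly random order. This sequence is exchangeable, and the quantity to be bounded is $\mathbb E\phi(Z_1,\dots,Z_n)$.

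**Lemma 6.** *Suppose $\kappa\le1/10$ and $n\le N/16$. There is an integer $0\le j<N/8$ such that, with $W=(Z_1,\dots,Z_j)$ and $Q_W$ the law of $Z_{j+1}$ given $W$,*
$$\mathbb E\,\mathrm{KL}(Q_W\|P)\le8\kappa,\qquad \big|\mathbb E\phi(Z_1,\dots,Z_n)-\mathbb E\,Q_W^n\phi\big|\lesssim \frac{n\sqrt r}N.$$

*Proof.* Let $J=\lfloor N/2\rfloor$ and $J_1=\lfloor N/8\rfloor$. Summing over all tuples of distinct indices shows that the density of $(Z_1,\dots,Z_J)$ with respect to $P^J$ is at most
$$\prod_{i=0}^{J-1}\frac{N-i}{N-r-i}\le e^{4\kappa J}.$$

Let $h_i$ be the expected KL divergence from $P$ of the law of $Z_{i+1}$ given $Z_1,\dots,Z_i$. By exchangeability and convexity, $h_i$ is non-decreasing. The chain rule gives $\sum_{i<J}h_i\le4\kappa J$. Since $2J_1\le J/2$, it follows that $h_{2J_1}\le8\kappa$.

Given $W$, each of $Z_{j+1},\dots,Z_{j+n}$ has law $Q_W$. Hence
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z_{j+1},\dots,Z_{j+n}\mid W)\,\big\|\,Q_W^n\big)=\sum_{i=0}^{n-1}(h_{j+i}-h_j)\le n(h_{j+n}-h_j).$$
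As $n\le J_1$, telescoping gives $\sum_{j<J_1}(h_{j+n}-h_j)\le8\kappa n$. So for some $j<J_1$, the last display is at most $8\kappa n^2/J_1\lesssim n^2r/N^2$. Pinsker's inequality and exchangeability finish the proof. ∎

Fix this $j$, and define the measure $H_W(x)=\big(\sqrt{P(x)}-\sqrt{Q_W(x)}\big)^2$. Then
$$P\le2Q_W+2H_W,\qquad\mathbb E|H_W|\le8\kappa.\tag{3}$$

The next lemma shows that $Q_W$ is nearly dominated by a distribution whose deviation from $P$ is hard to predict with little information about $W$.

**Lemma 7.** *There is a distribution $P_W\ge(1-\kappa)Q_W$, depending only on $W$, with the following property. Let $Y$ be a random variable with mutual information $I(W;Y)\le u$. If the function $f_Y$ and the set $B_Y$ are determined by $Y$, and $\|f_Y\|_\infty\le M$, then*
$$\mathbb E(P_W-P)f_Y\lesssim\sqrt{\frac uN\,\mathbb E Pf_Y^2}+\frac{Mu}N,\tag{4}$$
$$\mathbb E\,Q_W(B_Y)\le\frac54\,\mathbb E P(B_Y)+\frac{70u}N.\tag{5}$$

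*Proof.* Let $\hat P$, $\hat Q$ and $\hat D$ be the empirical distributions of $X$, of $Z_{j+1},\dots,Z_{N-r}$, and of the deleted points. Set
$$P_W=\mathbb E[(1-\kappa)\hat Q+\kappa\hat D\mid W].$$
Since $\mathbb E[\hat Q\mid W]=Q_W$, we have $P_W\ge(1-\kappa)Q_W$.

Fix a function $f$ and $\lambda>0$ with $\lambda\|f\|_\infty\le N/2$. Given $X$, the measure $\hat Q$ comes from at least $N/2$ draws without replacement from the surviving points. The expectation of a convex function of their sum is at most its value for draws with replacement (Hoeffding, 1963, Theorem 4). Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathbb E\big[e^{\lambda((1-\kappa)\hat Q+\kappa\hat D)f}\,\big|\,X\big]\le\exp\big(\lambda\hat Pf+2\lambda^2\hat Pf^2/N\big).$$

The entries of $X$ are i.i.d., and $e^{y+2y^2}\le1+y+6y^2$ for $|y|\le1/2$. Together with Jensen's inequality, this gives
$$\mathbb E\exp\big(\lambda(P_W-P)f-6\lambda^2Pf^2/N\big)\le1.$$

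Apply the Donsker–Varadhan inequality to the law of $(W,Y)$ and the product of its marginals. For $0<\lambda\le N/(2M)$, it yields
$$\mathbb E(P_W-P)f_Y\le \frac u\lambda+\frac{6\lambda}N\,\mathbb E Pf_Y^2.$$
Optimising over $\lambda$ proves (4). For (5), take $f_Y=\mathbf 1_{B_Y}$ and $\lambda=N/60$, and use $Q_W\le P_W/0.9$. ∎

### A.2 An unbiased estimator of the gradient

Fix $m\ge4n$. For a finite multiset $\pi$ of points, let $\phi^*(\pi)=U_\phi(\pi)$ if $\pi$ has at least $n$ points, and $\phi^*(\pi)=0$ otherwise. Let $\psi(\pi)$ be the mean of $\phi^*$ after each point of $\pi$ is kept independently with probability $1/2$.

For a finite measure $Q$, let $\Pi$ be a Poisson process with intensity $mQ$, and define
$$F(Q)=\mathbb E\psi(\Pi)=\mathbb P\big(\mathrm{Poi}(m|Q|/2)\ge n\big)\,(Q/|Q|)^n\phi,\tag{6}$$
with $F(0)=0$. This function takes values in $[0,1]$, and its Poisson series extends it smoothly to $\mathbb R^{\mathcal X}$. Set
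$$G(\pi,x)=m\big(\psi(\pi+\delta_x)-\psi(\pi)\big).$$
Note that $|G|\le m$ and that $G$ does not depend on $Q$.

**Lemma 8.** *We have $\partial F/\partial Q(x)=\mathbb E G(\Pi,x)$ and $\sum_xQ(x)\,\mathbb E G(\Pi,x)^2\le m$.*

*Proof.* The first claim follows by differentiating the Poisson probabilities.

For the second, let $\mathbb E_\mu$ denote expectation under a Poisson process of intensity $\mu$. We use the Fock space isometry (Last and Penrose, 2011), which on a finite space is Parseval's identity for Charlier polynomials. For bounded $f$, it states that
$$\mathbb E_\mu f^2=\sum_{i\ge0}\frac1{i!}\sum_{x_1,\dots,x_i}\big(\partial_{x_1}\cdots\partial_{x_i}\mathbb E_\mu f\big)^2\mu(x_1)\cdots\mu(x_i),$$
where $\partial_x=\partial/\partial\mu(x)$.

Take $\mu=mQ$. Let $a_i$ be the $i$-th term of this series for $f=\phi^*$ at intensity $\mu/2$, so that $\sum_i a_i\le1$. We have $\mathbb E_\mu\psi=\mathbb E_{\mu/2}\phi^*$ and $\mathbb E_\mu G(\cdot,x)/m=\partial_x\mathbb E_\mu\psi$. Applying the isometry to each $G(\cdot,x)/m$ gives
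$$\sum_x\mu(x)\,\mathbb E\big(G(\Pi,x)/m\big)^2=\sum_{i\ge1}i\,2^{-i}a_i\le1.\qquad∎$$

### A.3 Proof of stability under deletions (Theorem 1)

**Parameters.** Let $\nu\le1/10$ be a small absolute constant, chosen at the end. Constants hidden in $\lesssim$ and $O(\cdot)$ do not depend on $\nu$. Set
$$m=\frac{4n}\nu,\qquad\tau=\frac\nu\kappa,\qquad\Lambda=\log\frac Nm,\qquad\omega=\frac mN\sqrt{\frac r\nu}.$$
If the constant $C$ of the theorem is large enough in terms of $\nu$, then the assumptions of Lemma 6 hold and
$$\tau\ge1/\eta,\qquad\Lambda\ge1,\qquad\omega\Lambda^{3/2}\le\nu.\tag{7}$$
These imply
$$\nu N/m\ge1,\qquad m/\tau=\omega^2N/m\le e^\Lambda,\qquad m\kappa e^{-\Lambda}=\nu\omega^2\le\nu.\tag{8}$$
Chebyshev's inequality gives $\mathbb P(\mathrm{Poi}(m/2)<n)\le8/m\le2\nu$. So by Lemma 6 and (6),
$$\mathbb E\phi(Z_1,\dots,Z_n)\le\mathbb E F(Q_W)+O(\nu).\tag{9}$$

**The flow.** Let $\theta:\mathbb R\to[0,3/2]$ equal $0$ on $(-\infty,-2\tau]$, $1$ on $[-\tau,\tau]$ and $3/2$ on $[2\tau,\infty)$, and be linear in between. Let $\chi$ denote truncation to $[-3\tau,3\tau]$. Checking each interval shows that, for all $y$,
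$$y\,\theta(y)\ge\chi(y)+\tfrac32\big(y-\tfrac52\tau\big)_++\tau|\theta(y)-1|,\qquad y\le\chi(y)+(y-3\tau)_+.\tag{10}$$

For each value of $W$, define the measures $Q_t$, $0\le t\le1$, by
$$Q_t(x)=(1-t)Q_W(x)+P(x)\int_0^t\theta(g_s(x))\,\mathrm ds,\qquad g_s=\nabla F(Q_s).$$
This is an ordinary differential equation with a bounded, locally Lipschitz right-hand side, so it has a unique solution. The solution satisfies $Q_t\ge(1-t)Q_W$ and $Q_1\le\frac32P$. Define
$$b(t)=\mathbb E\int_0^tP|\theta(g_s)-1|\,\mathrm ds.$$
Since $\frac{\mathrm d}{\mathrm dt}F(Q_t)=P[g_t\theta(g_t)]-Q_Wg_t$, the inequalities (10) give
$$\frac{\mathrm d}{\mathrm dt}\big(\mathbb E F(Q_t)-\tau b(t)\big)\ge-A_1(t)-A_2(t),\tag{11}$$
where
$$A_1(t)=\mathbb E(Q_W-P)\chi(g_t),\qquad A_2(t)=\mathbb E\,Q_W(g_t-3\tau)_+-\tfrac32\,\mathbb E P\big(g_t-\tfrac52\tau\big)_+.$$
We will prove that
$$A_1(t)+A_2(t)\lesssim\frac\nu{\sqrt{1-t}}\qquad\text{whenever } t<1\text{ and }b(t)\le2/\tau.\tag{12}$$

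**Estimating the gradient.** Fix such a $t$ and write $g=g_t$. Given $W$, draw independent Poisson processes $\Pi_1,\Pi_2,\dots$ with intensity $mQ_t$. Set
$$Y_k=(\Pi_1,\dots,\Pi_k),\qquad\hat g_k=\frac1k\sum_{i\le k}G(\Pi_i,\cdot),\qquad v=\mathbb E[G(\Pi_1,\cdot)^2\mid W].$$
Given $W$, the variable $\hat g_k(x)$ has mean $g(x)$ and variance at most $v(x)/k$. Lemma 8 and $Q_t\ge(1-t)Q_W$ give
$$Q_Wv\le \frac m{1-t}=:v_*.\tag{13}$$

The KL divergence between Poisson processes with intensities $mQ$ and $mP$ equals $mP[q\log q-q+1]$, where $q=Q/P$. The function $q\log q-q+1$ is convex, and is at most $|q-1|$ on $[0,3/2]$. Therefore
$$I(W;Y_k)\le km\big(8\kappa+b(t)\big)\lesssim km\kappa/\nu,$$
which we record as
$$\frac{I(W;Y_k)}N\lesssim\frac{k\omega^2}m=\kappa\,\frac{km}{\nu N}.\tag{14}$$

**Bound on $A_1$.** Let $k_*$ be the largest power of two not exceeding $\nu N/m$. Put $f=\chi(g)$, $f_k=\chi(\hat g_k)$ and $f_{1/2}=0$. Then
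$$(Q_W-P)f=(Q_W-P)(f-f_{k_*})+(Q_W-P_W)f_{k_*}+\sum_{k=1,2,4,\dots,k_*}(P_W-P)(f_k-f_{k/2}).\tag{15}$$
The function $\chi$ is $1$-Lipschitz and bounded by $3\tau$, and $g^2\le v$. So (3) and (13) give, for $k=\frac12,1,2,4,\dots$,
$$\mathbb E(P+Q_W)(f_k-f)^2\lesssim v_*/k+\kappa\tau^2.\tag{16}$$

We bound the expectations of the three parts of (15) in turn. By Cauchy–Schwarz, (3) and (16), the first is at most
$$\sqrt{2\,\mathbb E|H_W|\;\mathbb E(P+Q_W)(f-f_{k_*})^2}\lesssim\sqrt{\frac{\kappa v_*}{k_*}}+\kappa\tau\lesssim\frac\omega{\sqrt{1-t}}+\nu.$$

The second is at most $6\kappa\tau=6\nu$, because $\mathrm{TV}(P_W,Q_W)\le\kappa$.

In the sum, $f_k-f_{k/2}$ is determined by $Y_k$ and bounded by $6\tau$. Also $k\omega^2/m\le\kappa k/k_*$. By (4), (14) and (16),
$$\mathbb E(P_W-P)(f_k-f_{k/2})\lesssim\sqrt{\frac{k\omega^2}m\Big(\frac{v_*}k+\kappa\tau^2\Big)}+\tau\frac{k\omega^2}m\lesssim\frac\omega{\sqrt{1-t}}+\nu\sqrt{\frac k{k_*}}.$$
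There are $O(\Lambda)$ values of $k$, and the terms $\sqrt{k/k_*}$ form a geometric series. By (7),
$$A_1(t)\lesssim\frac{\omega\Lambda}{\sqrt{1-t}}+\nu\lesssim\frac\nu{\sqrt{1-t}}.$$

**Bound on $A_2$.** If $m\le3\tau$, then $A_2(t)\le0$ because $|g|\le m$. Otherwise, fix a level $y\in[3\tau,m]$ and set
$$V=\frac{my\Lambda}{\nu\sqrt{1-t}},\qquad k=\Big\lceil\frac{576\Lambda V}{y^2}\Big\rceil\lesssim\frac{\Lambda V}{y^2}.$$
Define the set
$$B=\Big\{x:\ \hat g_k(x)\ge\tfrac{11}{12}y\ \text{ and }\ \frac1k\sum_{i\le k}G(\Pi_i,x)^2\le V\Big\},$$
which is determined by $Y_k$. We compare it with the level sets of $g$, working conditionally on $W$.

If $g(x)>y$, Chebyshev's and Markov's inequalities give
$$\mathbb P(x\notin B)\le\frac{144\,v(x)}{ky^2}+\frac{v(x)}V\le\frac{2v(x)}V.$$

If $g(x)\le5y/6$, Chebyshev's inequality likewise gives $\mathbb P(x\in B)\le2v(x)/V$. In this case we also need a bound free of $v$, since (13) says nothing where $Q_W$ vanishes.

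Write $G_i=G(\Pi_i,x)$ and $\lambda=y/(24V)\le1/(2m)$. As $e^{z-z^2}\le1+z$ for $|z|\le1/2$,
$$\mathbb E\exp\sum_{i\le k}\big(\lambda G_i-\lambda^2G_i^2-\lambda g(x)\big)\le1.$$
On the event $x\in B$, the exponent is at least $k(\lambda y/12-\lambda^2V)=ky^2/(576V)\ge\Lambda$. Hence $\mathbb P(x\in B)\le e^{-\Lambda}$ as well.

We now average over $x$ and $W$. In the decomposition (3) of $P$, we use the Chebyshev bound on $Q_W$ and the exponential bound on $H_W$. This gives
$$\mathbb E\,Q_W\{g>y\}\le\mathbb E\,Q_W(B)+\frac{2v_*}V,\qquad\mathbb E P(B)\le\mathbb E P\{g>\tfrac56y\}+\frac{4v_*}V+16\kappa e^{-\Lambda}.$$
By (7), (13) and (14),
$$\frac{v_*}V=\frac\nu{y\Lambda\sqrt{1-t}},\qquad\frac{I(W;Y_k)}N\lesssim\frac{\Lambda^2\omega^2}{y\nu\sqrt{1-t}}\le\frac\nu{y\Lambda\sqrt{1-t}}.$$
Applying (5) to $B$, we conclude that
$$\mathbb E\,Q_W\{g>y\}\le\tfrac54\,\mathbb E P\{g>\tfrac56y\}+O\Big(\frac\nu{y\Lambda\sqrt{1-t}}+\kappa e^{-\Lambda}\Big).$$

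Integrate over $y\in[3\tau,m]$. The left side gives $\mathbb E\,Q_W(g-3\tau)_+$. The first term on the right gives at most $\frac32\mathbb E P(g-\frac52\tau)_+$. By (8), the remainder gives $O(\nu/\sqrt{1-t})$. This bounds $A_2(t)$ and proves (12).

**Conclusion.** By (11) and (12), there is an absolute constant $C_0$ such that
$$\mathbb E F(Q_t)-\tau b(t)\ge\mathbb E F(Q_W)-C_0\nu\tag{17}$$
as long as the non-decreasing function $b$ is at most $2/\tau$. Choose $\nu$ with $C_0\nu<1$. Since $0\le F\le1$, inequality (17) forces $\tau b(t)\le1+C_0\nu<2$. By continuity, $b$ never reaches $2/\tau$, so (17) holds at $t=1$.

Let $\Delta=\sum_x|Q_1(x)-P(x)|$, so that $\mathbb E\Delta\le b(1)$. There are two cases.

- If $\Delta\le\eta$, then $|Q_1|\ge3/4$. So $Q_1/|Q_1|\le2P$ and $\mathrm{TV}(Q_1/|Q_1|,P)\le\Delta\le\eta$. By (6) and the hypothesis of the theorem, $F(Q_1)\le\alpha$.
- If $\Delta>\eta$, then $\tau\Delta>1$ by (7).

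In both cases $F(Q_1)-\tau\Delta\le\alpha$. Combining this with (9) and (17) gives $\mathbb E\phi(Z_1,\dots,Z_n)\le\alpha+O(\nu)$. Taking $\nu$ small enough proves Theorem 1. ∎

### A.4 Proof of the square-root law (Theorem 2)

**Privacy.** Suppose that $X$ and $X'$ differ only at index $i$. If a set $D$ meets every rejecting set for $X$, then $D\cup\{i\}$ meets every rejecting set for $X'$. By symmetry, $|T(X)-T(X')|\le1$. Adding Laplace noise of scale $1/\xi$ to a statistic of sensitivity one is $(\varepsilon,\delta)$-differentially private (Holohan et al., 2015; see Kim and Schrab, 2023, Lemma 4).

**Level and power.** Apply Theorem 1 with $R$ deletions, to $\phi$ under the null and to $1-\phi$ under the alternative. By Markov's inequality, each of the following holds with probability at least $24/25$.

- Under the null, no set is rejecting, so $T=0$.
- Under the alternative, every set of size $N-R$ is rejecting, so $T=R+1$.

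Corruption changes $T$ by at most $r$. This leaves a distance of at least $(R+1)/2-r>2\bar r\ge2/\xi$ to the threshold. Each error is therefore at most $1/25+e^{-2}/2<1/3$. ∎

### A.5 Proof of kernel separation (upper bound in Theorem 5)

Take $\eta=\rho^2/(32\sigma^2)$, let $Q\in\mathcal N_\eta(P)$, and fix one feature map $\Phi$. Since $|\mathrm dQ/\mathrm dP-1|\le1$, we have $\chi^2(Q\|P)\le2\,\mathrm{TV}(Q,P)\le2\eta$. Cauchy–Schwarz then gives
$$\|\mathbb E_Q\Phi-\mathbb E_P\Phi\|\le\sigma\sqrt{2\eta}=\rho/4.$$
So $D=\|\mathbb E_Q\Phi\|^2$ is at most $\rho^2/16$ under the enlarged null, and at least $9\rho^2/16$ under the enlarged alternative for this kernel.

On $n$ samples from $Q$, the U-statistic with core $\langle\Phi(x),\Phi(x')\rangle$ has mean $D$. Since $\mathbb E_Q[\Phi\otimes\Phi]\preceq2\,\mathbb E_P[\Phi\otimes\Phi]$, its variance is $O(\sigma^2D/n+h^2/n^2)$. As $h\ge\sigma^2\ge\rho^2$, thresholding it at $\rho^2/4$ has errors at most $1/3$ for some $n\lesssim h/\rho^2$.

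A majority vote over $O(\log(2|\mathcal K|))$ blocks reduces the errors to $1/(3|\mathcal K|)$. Rejecting when any kernel rejects therefore gives
$$n\Big(\frac{\rho^2}{32\sigma^2}\Big)\lesssim\frac{h\log(2|\mathcal K|)}{\rho^2}.\tag{18}$$
Theorem 2 now gives the claim. ∎

### A.6 Proofs of optimality (Theorem 3, Corollary 4 and lower bound in Theorem 5)

**Coupling bound.** We use the coupling method of Acharya et al. (2018, 2021). Let $d$ denote the Hamming distance, and consider a private and robust test that solves the problem. If $X\sim P^N$ with $P\in\mathcal P_i$, and $X'$ is any dataset coupled with $X$, then
$$\mathbb P(\text{the test outputs }1-i\text{ on }X')\le\frac13+\frac{2\,\mathbb E\,d(X,X')}{\bar r}.\tag{19}$$
If $\bar r$ equals $1$ or $r$, this follows from Markov's inequality. If $\bar r=1/\xi\ge1$, it holds because changing one entry changes the rejection probability by at most $e^\varepsilon-1+\delta\le2\xi$.

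In particular, if $X$ follows a null and $X'$ follows a mixture of alternatives, then
$$\mathbb E\,d(X,X')\ge\bar r/6.\tag{20}$$

**Theorem 3(a).** The upper bound follows from Theorem 2. For the lower bound, we may assume $N^*<\infty$. By (20), $N^*\ge\bar r/6$, so $\eta=\bar r/(24N^*)$ is at most $1/4$.

For $Q\in\mathcal N_\eta(P)$, samples of size $N^*$ from $P$ and $Q$ can be coupled with $\mathbb E\,d\le N^*\eta=\bar r/24$. By (19), the optimal constrained test has errors at most $5/12$ in the enlarged problem. A majority vote gives $n(\eta)\lesssim N^*$, and hence $N_0\lesssim N^*$.

**Theorem 3(b).** Let $w=32\eta$ and $\mathcal X=\{0\}\cup(\{1,\dots,k\}\times\{\pm1\})$. Every distribution below gives mass $1-w$ to $0$. The null spreads the remaining mass uniformly over all pairs $(i,s)$. For each $z\in\{\pm1\}^k$, the alternative $P_z$ spreads it uniformly over the pairs $(i,z_i)$.

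Define $\Phi(0)=0$ and $\Phi(i,s)=s\,e_i\in\mathbb R^k$. Under all these distributions, $\mathbb E[\Phi\otimes\Phi]=(w/k)I$. The squared norm of $\mathbb E\Phi$ is $0$ under the null and $w^2/k$ under every alternative. So (18), with $\sigma^2=w/k$, $h=w/\sqrt k$ and $\rho^2=w^2/k$, gives $n(\eta)\lesssim\sqrt k/\eta$.

Now draw $X$ from the null. Let $z_i$ be the sign of the first observation with first coordinate $i$, or a uniform sign if there is none. Obtain $X'$ by giving every observation with first coordinate $i$ the sign $z_i$. Then $z$ is uniform and independent of the first coordinates, so $X'\sim P_z^N$ given $z$.

Only observations that repeat an earlier first coordinate can change, so
$$\mathbb E\,d(X,X')\le\min\{Nw,\ N^2w^2/k\}.$$
By (20),
$$N^*\gtrsim\frac{\sqrt{k\bar r}+\bar r}w.\tag{21}$$

**Lower bound in Theorem 5.** Use the same example with $k=\lfloor h^2/\sigma^4\rfloor$ and $w=\rho^2/\sigma^2$, and multiply $\Phi$ by $\sigma\sqrt{k/w}$. Its second moment becomes $\sigma^2I$, whose Hilbert–Schmidt norm is at most $h$, and its discrepancy under each alternative becomes $\rho$. Then (21) reads $N^*\gtrsim(h\sqrt{\bar r}+\sigma^2\bar r)/\rho^2$.

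**Corollary 4.** Let $r=\lfloor c\eta N\rfloor$. If $r=0$, the base test suffices. Otherwise take $\xi=\infty$, so that $\bar r=r$. For $c$ small enough, the second term on the right of (2) is at most $N/2$. The first is at most $N/2$ once $\eta N/\log^3(2\eta N)$ exceeds a large constant times $(n\eta)^2$, which the stated condition ensures.

For the lower bound, use the example above with $k\asymp(n\eta)^2$. Since $\bar r\ge c\eta N/2$, inequality (21) forces $N\gtrsim n\sqrt{\eta N}$, that is, $N\gtrsim\eta n^2$. ∎
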